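\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\OO}{\mathcal O}
\newcommand{\EE}{\mathcal E}
\newcommand{\PP}{\mathcal P}
\newcommand{\MM}{\mathcal M}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{A maximum principle for mean field equilibria of tourists\\ sharing narrow alleys with affine congestion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tourists who follow different itineraries in a heritage city share the same narrow alleys. We study a deterministic mean field game on a network in which every agent remembers the attractions already visited. The cost of motion is quadratic and, inside an alley, the congestion cost is affine and strictly increasing in the local density of all the agents. For finitely many types of agents, we prove that the equilibrium density is continuous inside the alleys and that a maximum principle holds: density and speeds in a space-time region of an alley are controlled, with absolute constants, by density and speeds on its boundary. We deduce a bound on the density away from the junctions and from the initial and final times. For a given total mass and size of the costs, the bound is independent of the numbers of attractions and of types, and it persists for a compact family of types. Finally, for finitely many types, we show that a controller who measures crowding in the uniform norm on such interior regions has an optimal policy, also in the worst case sense.
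\end{abstract}

\section{Introduction}

In the historic center of a heritage city, one alley is used at the same moment by tourists going to a monument, by others coming back from it, and by others heading for the station. A local authority needs to know how crowded that alley can become. \citet{BFMP}, building on \citet{BP}, describe such a crowd by a mean field game whose agents remember the attractions they have visited. To make the game tractable, they let congestion depend on the total mass of the agents with a given memory, and not on where these agents are. In this paper congestion is local and shared: a tourist is disturbed by everybody who is at the same place.

The city is a network $\Gamma$. Its edges are the alleys. Its vertices are squares, where agents may wait without congestion, and they include the attractions $P_1,\dots,P_n$. An agent of type $\kappa$ enters at a time $t_0$ at a point $x_0$ and chooses a trajectory $\gamma$. Its label $w(t)\in\{0,1\}^n$ has $w_i(t)=0$ if $\gamma$ has reached $P_i$ by time $t$, and $w_i(t)=1$ otherwise. The agent minimizes
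\begin{equation}\label{cost}
J_m=\int_{t_0}^T\Big(\frac{|\dot\gamma(t)|^2}{2}+\mathcal F(t,\gamma(t))\Big)dt+\Psi_\kappa(\gamma(T),w(T)).
\end{equation}
Here $\mathcal F=0$ at the vertices and $\mathcal F(t,x)=\alpha_e\,m(t,x)+\beta_e(t)$ inside the alley $e$, where $\alpha_e>0$ and $m$ is the density of all the agents, whatever their types and labels. The final cost of \citet{BFMP}, which charges missed attractions and a missed return to the station, is an admissible $\Psi_\kappa$.

Suppose that there are finitely many types, and let $N$ be the number of pairs (type, label). Inside an alley, an equilibrium formally solves the $N$-population system
\begin{equation}\label{mfg}
-u^j_t+\tfrac12(u^j_x)^2=\alpha m+\beta,\qquad m^j_t-(m^ju^j_x)_x=0,\qquad m=m^1+\dots+m^N .
\end{equation}
There is no diffusion, and any $m^j$ may vanish. Already for $N=2$ the density $m$ obeys no maximum principle, because two streams can pile up when they cross (Remark \ref{nomax}).

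Our main result is that another quantity does obey one. If at the point $(t,x)$ the populations have densities $m^j$ and velocities $v^j$, consider the rational function
\begin{equation}\label{lax}
\lambda(z)=z+\sum_j\frac{\alpha\, m^j}{v^j-z},
\end{equation}
and let $R(t,x)$ be the radius of the smallest disc, centered at $0$, outside which the inverse series of $\lambda$ at infinity converges. We prove that $R$ satisfies the maximum principle (Theorem \ref{MP}). As a consequence, if $V(t,x)$ is the largest speed of the agents at $(t,x)$, then
\begin{equation}\label{main}
\sup_D\,\max\big\{\sqrt{\alpha m},\,V/2\big\}\le\sup_{\partial D}\,\big(V+2\sqrt{\alpha m}\big)
\end{equation}
for every open set $D$ compactly contained in $]0,T[$ times an open alley. The number $N$, which grows exponentially with the number of attractions, does not appear.

From \eqref{main} we obtain a bound on $m$ that holds away from the vertices and from $t=0,T$, is independent of $N$, and extends to compact families of types. For finitely many types, $m$ is also continuous there (Theorem \ref{reg}). No regularity of the arrival flow is required. The results cover the usual multi-population game \eqref{mfg} on a circle, with arbitrary initial measures. They also allow us to solve, for the present model with finitely many types and on interior regions, both the controller's problem of \citet{BFMP} and its worst case variant (Theorem \ref{opt}).

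\smallskip
Mean field games were introduced by \citet{LL} and \citet{HMC}. Deterministic games on networks with regularizing costs are studied by \citet{AMMT}, and crowds of several populations with diffusion by \citet{LW} and \citet{ABC}. For local costs without diffusion, the pointwise estimates that we know of concern one population. Bounds on the density are proved by \citet{LS} and \citet{Por}. In one dimension, \citet{CMP} prove continuity of the density in the presence of vacuum, and \citet{Mun} obtains the optimal regularity at a nondegenerate free boundary. These works rely on the displacement convexity of $\int m^q$ or on a scalar elliptic equation, and neither tool is available for a sum of densities. We are not aware of an earlier bound on $\sup m$, or of a continuity result, for \eqref{mfg} with $N\ge2$.

Several ingredients are borrowed. Existence and uniqueness follow the variational method of \citet{AF}, \citet{Car}, \citet{CMS} and \citet{BCS}, and the $L^2$ bound on $m_x$ follows \citet{Bre} and \citet{San}. The fact that a population has a single velocity at each point appears, for another game, in \citet{SS}. System \eqref{mfg} is, with the opposite sign of the pressure, the multi-layer reduction by \citet{Zak} of the equations of \citet{Ben}. The function \eqref{lax}, and the fact that its critical values are Riemann invariants, are classical in that theory; see also \citet{GT} for the link with conformal maps and \citet{BGU} for the integrability of one-population games.

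The closest earlier idea is due to \citet{Bia} and \citet{BM}. They apply the maximum principle to the complex Riemann invariants of smooth periodic solutions of a polynomial reduction. Our solutions are not known beforehand to be bounded. Moreover the critical values of \eqref{lax} appear and disappear, and they escape to infinity when two velocities merge. For this reason we work with a single branch of $\lambda^{-1}$.

\section{Preliminary results}

Let $\OO$ be the product of $]0,T[$ with the union of the open edges. For $d>0$, let $\OO_d$ be the set of $(t,x)$ with $d\le t\le T-d$ and $x$ at distance at least $d$ from the vertices. We assume the following hypotheses throughout.
\begin{itemize}
\item[(H1)] $\Gamma$ is a finite connected metric graph without loops, whose edges have length at least $\ell$. A circle of length at least $\ell$, with no vertices and $n=0$, is also allowed and counts as one edge.
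\item[(H2)] The types form a compact metric space $\mathcal T$. Each $\Psi_\kappa:\Gamma\times\{0,1\}^n\to[0,\bar c]$ is lower semicontinuous in $x$ and nondecreasing in $w$, and $\kappa\mapsto\Psi_\kappa$ is continuous in the uniform norm.
\item[(H3)] The entry data $(\kappa,t_0,x_0)$ are distributed according to a finite measure $g$, and for $g$-almost all of them either $t_0=0$ or $x_0$ is a vertex.
\item[(H4)] $\alpha_e>0$ is a constant and $\beta_e\ge0$ belongs to $L^\infty(0,T)$.
\end{itemize}
We fix $\Lambda\ge1$ that bounds $T$, $1/\ell$, $\bar c$, the mass of $g$, and all $\alpha_e$, $1/\alpha_e$, $\beta_e$. In this section, constants depend only on $\Lambda$ and, where relevant, on $d$.

A \emph{strategy} is a triple $(\kappa,t_0,\gamma)$, with $\gamma\in C([0,T];\Gamma)$ equal to $x_0$ on $[0,t_0]$. Its cost is $+\infty$ unless $\gamma\in H^1$. A \emph{plan} is a measure $\eta$ on strategies whose entry data have distribution $g$. Its density $m$, when it exists, is defined by
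\[
\int_\OO\varphi\,m=\iint_{t_0}^T\varphi(t,\gamma(t))\,dt\,d\eta,\qquad \varphi\in C_c(\OO).
\]

\begin{definition}\label{eq}
A \emph{mean field equilibrium} is a plan $\eta$ with a Borel density $m\in L^2(\OO)$ such that $\eta$-almost every strategy is \emph{optimal}, that is, it minimizes $J_m$ among all strategies with the same entry datum.
\end{definition}

The \emph{potential} of a plan is
\[
\PP(\eta)=\int\Big(\int_0^T\frac{|\dot\gamma|^2}2dt+\Psi_\kappa(\gamma(T),w(T))\Big)d\eta+\int_\OO\Big(\frac\alpha2m^2+\beta m\Big),
\]
or $+\infty$ if there is no density in $L^2$. We write $p=\alpha m$ and $X=(t,x)$. A \emph{cutoff} is a smooth, compactly supported function $\chi(X)$ with values in $[0,1]$.

\begin{theorem}\label{ex}
The equilibria are the minimizers of $\PP$. They exist and have the same density $m$, with $\|m\|_{L^2}\le C$. If $\eta$ is an equilibrium and $\eta'$ is a plan with finite potential and density $m'$, then
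\begin{equation}\label{vi}
\int J_m\,d(\eta'-\eta)\ge0,\qquad \PP(\eta')-\PP(\eta)\ge\frac12\int_\OO\alpha(m'-m)^2 .
\end{equation}
For every cutoff supported in one component of $\OO$,
\begin{equation}\label{cacc}
\int|(\chi p)_x|^2\,dX\le\alpha\iint(\chi_t+\dot\gamma\chi_x)^2\,dt\,d\eta+\int p^2\chi_x^2\,dX .
\end{equation}
In Definition \ref{eq} one may use the representative of $m$ that is continuous in $x$ for a.e.\ $t$. With this choice, all optimal strategies satisfy $\int|\dot\gamma|^2\le A$, where $A=A(\Lambda)$.
\end{theorem}

The proof is in Appendix A. From now on we use this representative.

For local estimates we assume $d\le1/(2\Lambda)$, fix a point of $\OO_d$, and denote by $Q^k$, $k=1,\dots,4$, the square with that center and half-side $kd/5$. By \eqref{cacc} and the one-dimensional inequality $\|p\|_{L^4}^4\le C\|p\|_{L^1}^2\|p\|_{H^1}^2$, applied at each time,
\begin{equation}\label{apriori}
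\|p_x\|_{L^2(Q^4)}+\|p\|_{L^4(Q^4)}\le C .
\end{equation}

\subsection{Optimal Trajectories}

Let $h_1(t)$ and $h_2(x)$ be the Hardy--Littlewood maximal functions of $t\mapsto\int p_x^2\mathbf 1_{Q^4}\,dx$ and of $x\mapsto\int p_x^2\mathbf 1_{Q^4}\,dt$.

\begin{lemma}\label{traj}
Consider the optimal strategies that pass through $(t,x)\in Q^3$ and are differentiable at $t$. They satisfy
\begin{equation}\label{speed}
|\dot\gamma(t)|\le C\big(1+\min\{h_1(t),h_2(x)\}^{1/3}\big),
\end{equation}
and those with the same type and the same label $w(t)$ have the same velocity $\dot\gamma(t)$. Moreover, in an equilibrium, almost every trajectory solves $\ddot\gamma=p_x(t,\gamma)\in L^1_{loc}$ while it is in $\OO$.
\end{lemma}

\begin{proof}
On $I_\tau=[t-\tau,t+\tau]$ the graph of an optimal $\gamma$ through $(t,x)$ lies in the box $B_\tau=I_\tau\times[x-\sqrt{A\tau},x+\sqrt{A\tau}]$. This box is contained in $Q^4$ for $\tau\le\tau_0(\Lambda,d)$. Let $\bar v_\tau$ be the mean of $\dot\gamma$ on $I_\tau$, and $\delta_\tau^2$ the mean of $|\dot\gamma-\bar v_\tau|^2$. The affine interpolation of $\gamma$ on $I_\tau$ is within $\tau\delta_\tau$ of $\gamma$. Comparing the costs of the two paths gives
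\[
\tau\delta_\tau^2\le(\tau\delta_\tau)^{1/2}(2\tau)^{1/2}\Big(\int_{B_\tau}p_x^2\Big)^{1/2},\qquad\text{that is,}\qquad\delta_\tau^3\le2\int_{B_\tau}p_x^2 .
\]
The last integral is at most $\min\{2\tau h_1(t),2\sqrt{A\tau}\,h_2(x)\}$. Since $|\bar v_{\tau_0}|\le C$ and $|\bar v_{\tau/2}-\bar v_\tau|\le\sqrt2\,\delta_\tau$, summing over $\tau=2^{-k}\tau_0$ gives \eqref{speed}.

The same estimate shows that $\delta_\tau\to0$, so optimal trajectories have no corners in $\OO$. If two optimal strategies have the same type and label at $(t,x)$, exchanging their tails preserves the sum of their costs. The new strategies are therefore optimal, and the two velocities coincide.

Finally, fix a compact rectangle $I\times I'\subset\OO$ and $\varphi\in C_c^1(I)$. The quotients $[p(t,x+h\varphi(t))-p(t,x)]/h$ converge to $\varphi p_x$ in $L^2(I\times I')$, hence in $L^1(m\,dX)$. Along a subsequence, they converge in $L^1(I)$ on almost every trajectory with $\gamma(I)\subset I'$. Comparing $\gamma$ with $\gamma\pm h\varphi$ gives $\int(\dot\gamma\dot\varphi+\varphi\,p_x(t,\gamma))\,dt=0$. Countably many choices of $I,I',\varphi$ suffice.
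\end{proof}

\subsection{Streams of Agents}

Let $\MM_N$ be the set of finite nonnegative measures on $\R$ supported on at most $N$ points. For $f\in\MM_N$, let $p(f)$ be its mass and $V(f)$ the largest $|v|$ on its support, with $V(0)=0$.

\begin{definition}\label{flow}
An \emph{$N$-stream flow} in an open set $\Omega\subset\R^2$ is a measurable family $X\mapsto f_X\in\MM_N$ such that, with $p=p(f_X)$ and $p_2=\int v^2df_X$:
\begin{itemize}
\item[(i)] $p\in L^4_{loc}$, $p_x\in L^2_{loc}$ and $p_2\in L^1_{loc}$;
\item[(ii)] $f_t+vf_x+p_xf_v=0$ in the sense of distributions;
\item[(iii)] $V(f_X)$ is locally essentially bounded on almost every line parallel to the axes.
\end{itemize}
\end{definition}

\begin{lemma}\label{kin}
Let $\mathcal T$ be finite, let $N=2^n\,\#\mathcal T$, and let $\eta$ be an equilibrium. In each alley, the formula
\[
\iint\psi(X,v)\,df_X(v)\,dX=\alpha\iint\psi(t,\gamma,\dot\gamma)\,dt\,d\eta
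\]
defines an $N$-stream flow with $p=\alpha m$. Almost everywhere in $Q^3$, $V(f_X)$ is bounded by the right-hand side of \eqref{speed}.
\end{lemma}

\begin{proof}
Disintegrate $dt\otimes\eta$ with respect to $(t,\gamma(t))$. For a.e.\ $X$, the measure $f_X$ is concentrated on the velocities considered in Lemma \ref{traj}. This gives $f_X\in\MM_N$, the bound on $V$, and (iii). Property (i) follows from \eqref{apriori} and Theorem \ref{ex}. For (ii), integrate $\frac d{dt}\psi(t,\gamma,\dot\gamma)$ with respect to $dt\otimes\eta$, using $\ddot\gamma=p_x$ and $pp_x\in L^1_{loc}$.
\end{proof}

\section{A maximum principle for the mean field equilibrium}

Let $\HH$ be the upper half-plane. To $f\in\MM_N$ we associate
\[
\lambda_f(z)=z+G_f(z),\qquad G_f(z)=\int\frac{df(v)}{v-z}.
\]
If $f$ has $k$ atoms, $\lambda_f$ is a real rational function of degree $k+1$. It preserves both half-planes, and $\im\lambda_f(z)\ge\im z$ in $\HH$. It has no critical points on $\R\cup\{\infty\}$, so it has $k$ of them in $\HH$, counted with multiplicity.

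\begin{definition}
Let $Z_f(\omega)=\omega+p(f)/\omega+\cdots$ be the inverse of $\lambda_f$ near infinity. The \emph{radius} $R(f)$ is the infimum of the $R>0$ such that $Z_f$ extends holomorphically to $\{|\omega|>R\}$.
\end{definition}

For a single stream $f=p\delta_v$, the critical values are $v\pm2i\sqrt p$ and $R(f)=\sqrt{v^2+4p}$.

We divide the proof of the maximum principle into five steps. Steps 1 and 2 provide the tools. Steps 3 and 4 prove that a flow is bounded and continuous, with constants that depend on $N$. Step 5 uses these facts only qualitatively, and this is why $N$ disappears from the result.

\medskip\noindent\emph{Step 1: The inverse branch.}

\begin{lemma}\label{alg}
Let $f\in\MM_N$, $p=p(f)$ and $V=V(f)$.
\begin{itemize}
\item[(a)] $\max\{\sqrt p,V/2\}\le R(f)\le V+2\sqrt p$.
\item[(b)] $Z_f$ continues to $\{\im\omega>2\sqrt p\}$. There it is the only solution of $\lambda_f(z)=\omega$ with $\im z>\frac12\im\omega$.
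\item[(c)] If $Z_f$ continues to $\{\im\omega>h\}$, with $h>0$, then $\im Z_f(\omega)\ge\im\omega-h$ there, and $p\le Nh^2$.
\item[(d)] If $K_0\subset\HH$ is compact, the connected subsets of $\lambda_f^{-1}(K_0)$ have hyperbolic diameter at most $C(N,K_0)$.
\end{itemize}
\end{lemma}

\begin{proof}
We may assume $f\ne0$.

(a) On the circle $|z|=V+\sqrt p$ we have $|\lambda_f|\le V+2\sqrt p$. By the argument principle, each $\omega$ of larger modulus has exactly one preimage outside that circle. This gives the upper bound. Conversely, $Z_f$ is univalent on $\{|\omega|>R(f)\}$, has no constant term, and omits the poles of $\lambda_f$. The area theorem gives $p\le R(f)^2$, and the omitted values have modulus at most $2R(f)$ \citep[Chapter 2]{Dur}.

(b) The map $z\mapsto\omega-G_f(z)$ is a contraction of $\{\im z\ge\frac12\im\omega\}$ into its interior.

(c) Since $\lambda_f\circ Z_f$ is the identity, $\im Z_f>0$. The first claim is then the minimum principle for $\im(Z_f(\omega)-\omega)+h$. For $\im z>h$ we have $Z_f(\lambda_f(z))=z$ by analytic continuation, so $\im G_f(z)\le h$. Letting $z\to v+ih$ shows that the atom at $v$ has mass at most $h^2$.

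(d) The function $(\lambda_f-i)/(\lambda_f+i)$ is a Blaschke product of $\HH$ with at most $N+1$ zeros. Where its modulus is at most $q<1$, one factor has modulus at most $q^{1/(N+1)}$. Hence $\lambda_f^{-1}(K_0)$ is covered by $N+1$ hyperbolic discs of controlled radius.
\end{proof}

Let now $f$ be an $N$-stream flow, and write $\lambda_X$, $Z_X$, $R(X)$ for the objects associated with $f_X$. Testing Definition \ref{flow}(ii) with $1/(v-z)$ gives
\begin{equation}\label{laxeq}
\lambda_t+z\lambda_x+p_x\lambda_z=0,\qquad z\in\HH .
\end{equation}
The operator $\partial_t+z\partial_x$ is elliptic, and $|p_x\lambda_z|\le|p_x|(1+p/(\im z)^2)\in L^{4/3}_{loc}$. By the Calder\'on--Zygmund estimate, $\lambda(\cdot,z)\in W^{1,4/3}_{loc}$, locally uniformly in $z$. By Cauchy's formula, $X\mapsto\lambda_X$ is a $W^{1,4/3}_{loc}$ map into the disc algebra of any closed disc of $\HH$. In particular, for a.e.\ $X$, \eqref{laxeq} holds for all $z$.

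This map has a representative that is locally absolutely continuous on almost every line parallel to the axes. We also have
\begin{equation}\label{pV}
p\le(1+V^2)\im G(i).
\end{equation}
Together with Definition \ref{flow}(iii), this shows that on almost every such line $p$ and $V$ are locally bounded and $f_X\in\MM_N$ is weakly continuous. We call these lines \emph{good}, and we will discard further null families of them when needed. A \emph{good path} consists of finitely many segments of good lines. Any two points of an open rectangle that lie on good lines are joined by a good path in the rectangle.

\medskip\noindent\emph{Step 2: Confinement of the critical values.}
For a cutoff $\chi$ in $\Omega$ we set
\[
\EE(\chi)=\int\Big(\chi^2p_x^2+|\nabla\chi|^2\min\{1,\hat p^{\,2}\}\Big)dX,\qquad \hat p=\int\frac{df_X(v)}{1+|v|}.
\]
For a compact set $K\subset\HH$, a \emph{$K$-critical value} at $X$ is a number $\lambda_X(c)\in K$ with $c\in K$ and $\lambda_X'(c)=0$.

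\begin{lemma}\label{cage}
Let $f$ satisfy Definition \ref{flow}(i)--(ii). There is a set $E\subset\R$, with $|E|\le C_K\,\EE(\chi)$, that has the following property. On almost every line of any prescribed direction, the real and imaginary parts of the $K$-critical values at the points of $\{\chi=1\}$ belong to $E$, up to a null subset of $\R$.
\end{lemma}

Here $\lambda$ is taken to be absolutely continuous along the line. The lemma rests on the fact that, by \eqref{laxeq}, a critical value is an orientation preserving function of $X$. The proof is in Appendix B.

\medskip\noindent\emph{Step 3: A bound that depends on $N$.}

\begin{lemma}\label{bdd}
The mass $p$ of an $N$-stream flow is locally essentially bounded.
\end{lemma}

\begin{proof}
Let $Q\Subset\Omega$ be a rectangle and $\chi$ a cutoff equal to $1$ on $Q$.

(1) For $\xi\in\R$ and $y\ge1$, equation \eqref{laxeq} is invariant under
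\[
\tilde X=(yt,\,x-\xi t),\qquad\tilde\lambda_{\tilde X}(z)=\frac{\lambda_X(\xi+yz)-\xi}{y},\qquad\tilde p=\frac p{y^2}.
\]
Put $L=y+|\xi|$. Splitting the integral at $|v|=L/2$, we see that the new $\hat p$ is
\[
\frac1y\int\frac{df(v)}{y+|v-\xi|}\le\frac{2p}{yL}+\frac{4p_2}{(yL)^2}.
\]
Hence the new $\min\{1,\hat p^{\,2}\}$ is at most $8(p^2+p_2)/(yL)^2$. The new $|\nabla\chi|^2$ is at most $2L^2y^{-2}|\nabla\chi|^2$, and $d\tilde X=y\,dX$. So, uniformly in $\xi$, the new energy satisfies
\begin{equation}\label{scal}
\EE_{\xi,y}(\chi)\le\frac{16}{y^3}\int\Big(\chi^2p_x^2+|\nabla\chi|^2(p^2+p_2)\Big)dX .
\end{equation}

(2) Let $K_0=[-1,1]+i[1,3]$. Let $K\subset\HH$ be a compact set that contains $K_0$ and the hyperbolic $C(N,K_0)$-neighborhood of $\{\im z\ge1,\ |z-3i|\le4N\}$. We discard the lines that are exceptional in Lemma \ref{cage} for some rescaled flow with integer $\xi$ and $y$. Fix $X_0\in Q$ on a good line. By \eqref{scal} there is an integer $y>R(X_0)$ such that $C_K\EE_{\xi,y}(\chi)<1$ for all $\xi$. After rescaling with $\xi=0$, we may assume $y=1$.

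Let $\pi$ be a good path in $Q$ that starts at $X_0$. By Lemma \ref{cage}, for each $j\in\mathbb Z$ we can choose $\xi_j\in\,]j,j+1[$ and $s_j\in\,]1,2[$ such that no $(j+K)$-critical value along $\pi$ has real part $\xi_j$ or imaginary part $s_j$. Let $U$ be the open region above the staircase whose horizontal steps are $[\xi_{j-1},\xi_j]+is_j$.

(3) We claim that $Z_X$ continues to $U$ for every $X\in\pi$. This is true at $X_0$, since $R(X_0)<1$. The set of the $X\in\pi$ where it is true is closed, by the theorems of Montel and Vitali. We show that it is open.

Suppose that $Z_X$ continues to $U$. By Lemma \ref{alg}(c) we have $p\le4N$ and $\im Z_X(j+3i)\ge1$. Hence $|Z_X(j+3i)-j-3i|\le4N$. The set $U\cap(j+K_0)$ is connected, so by Lemma \ref{alg}(d) its image under $Z_X$ lies in $j+K$. By the choice of the staircase, no cluster value of $Z_X$ on $\partial U$ is a critical point of $\lambda_X$.

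Let $R_0$ exceed the supremum of $V+2\sqrt p$ on $\pi$. We have shown that $Z_X(U\cap\{|\omega|\le2R_0\})$ lies in a compact subset of $\HH$ that contains no critical point of $\lambda_X$. For $X'\in\pi$ near $X$, the implicit function theorem gives a unique solution of $\lambda_{X'}(z)=\omega$ near $Z_X(\omega)$, uniformly in these $\omega$. It is holomorphic in $\omega$ and agrees with $Z_{X'}$ for $|\omega|>R_0$. This proves the claim.

Thus $p\le4N$ on all the good lines in $Q$, that is, $p\le4Ny^2$ before rescaling.
\end{proof}

\noindent\emph{Step 4: Continuity.}
Let $\MM_{N,M}=\{f\in\MM_N:p(f)\le M\}$, with a metric for vague convergence. This space is compact, and vague convergence in it implies that $\lambda_f$ converges locally uniformly in $\HH$.

\begin{lemma}\label{cont}
For all $N,M,\delta>0$ there is $\varepsilon>0$ with the following property. If an $N$-stream flow has $p\le M$ on a rectangle $Q$, and $\EE(\chi)\le\varepsilon$ for a cutoff equal to $1$ on $Q$, then the essential oscillation of $f$ on $Q$ is at most $\delta$.
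\end{lemma}

\begin{proof}
(1) Suppose not. Then there are flows $f^k$ and cutoffs $\chi_k$ with $\EE(\chi_k)\to0$, and good paths $\pi_k\subset\{\chi_k=1\}$ whose images $f^k(\pi_k)\subset\MM_{N,M}$ have diameter at least $\delta$. We take their segments on lines where Lemma \ref{cage} holds for every $K$ in a countable exhaustion of $\HH$. Along a subsequence the images converge, in the Hausdorff distance, to a set $\mathcal C$ of diameter at least $\delta$. Choose $f^*\in\mathcal C$ with the largest number $n^*\ge1$ of atoms.

Surround the critical points of $\lambda^*=\lambda_{f^*}$ in $\HH$ by small disjoint discs. For small $\varrho<\delta/2$ and all $f$ within distance $\varrho$ of $f^*$, the function $\lambda_f$ has as many critical points as $\lambda^*$ in each disc, and none on its boundary.

Each $\pi_k$ has a subpath that starts at a state tending to $f^*$ and stops when the distance from $f^*$ first equals $\varrho$. Along it, the critical points in the discs can be enumerated continuously \citep[Theorem II.5.2]{Kato}. Each critical value then describes a connected set, whose diameter tends to $0$ by Lemma \ref{cage}.

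In the limit we obtain $f\in\mathcal C$ at distance $\varrho$ from $f^*$ such that, in the disc around each critical point $c$ of $\lambda^*$, all the critical values of $\lambda_f$ equal $\lambda^*(c)$. For small $\varrho$, $f$ has an atom near each atom of $f^*$, and so it has exactly $n^*$ atoms. Hence $\lambda_f\to\lambda^*$ uniformly on the Riemann sphere as $\varrho\to0$.

(2) Let $c$ be a zero of order $\mu$ of $(\lambda^*)'$, and put $r=\lambda^*(c)$. Near $c$, the function $\lambda_f-r$ has $\mu+1$ zeros, and the $\mu$ zeros of $\lambda_f'$ are among them. This forces all of them to coincide. So, near $c$, we have $\lambda^*=r+\psi_*^{\mu+1}$ and $\lambda_f=r+\psi^{\mu+1}$, where $\psi_*$ is univalent and $\psi$ is close to $\psi_*$. The same holds at $\bar c$.

We can therefore solve $\lambda_f=\lambda^*\circ\phi$ with $\phi$ holomorphic on the sphere and close to the identity. Near the critical points we take $\phi=\psi_*^{-1}\circ\psi$, and elsewhere we invert $\lambda^*$ locally; by uniqueness the definitions agree on the overlaps. Then $\phi$ is a M\"obius map with $\phi(z)=z+O(1/z)$ at infinity. It is the identity, so $f=f^*$, a contradiction.
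\end{proof}

A point of the plane has zero capacity, so $\EE(\chi)$ can be made arbitrarily small with $\chi=1$ near it. By Lemmas \ref{bdd} and \ref{cont}, every $N$-stream flow has a vaguely continuous representative, which we use from now on. The last term of \eqref{laxeq} is now in $L^2_{loc}$. Hence $X\mapsto\lambda_X$ is continuous and of class $H^1_{loc}$.

\medskip\noindent\emph{Step 5: Propagation of the branch points.}
We use a standard consequence of the Calder\'on--Zygmund inequality and of a Neumann series in $L^2\cap L^4$. Let $A_0$ be a constant matrix with spectrum in $\HH$. On a disc, let $L=\partial_t+A(X)\partial_x$, with $\|A-A_0\|_\infty\le\varepsilon_0(A_0)$. Then:
\begin{itemize}
\item[(E1)] if $u\in H^1_{loc}$, then its $W^{1,4}$ norm on a smaller disc is at most $C(\|u\|_\infty+\|Lu\|_4)$;
\item[(E2)] for $b\in L^4$, the equation $L\psi=b$ has a solution with $\|\psi\|_\infty+\|\psi\|_{W^{1,4}}\le C\|b\|_4$.
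\end{itemize}

\begin{lemma}\label{hur}
Let $\omega_k\to\omega_*\in\HH$. Let $z_k$ be continuous functions on a neighborhood of $X_0$, with $\lambda_X(z_k(X))=\omega_k$ and $\lambda_X'(z_k(X))\ne0$. If $z_k(X_0)$ tends to a critical point $c$ of $\lambda_{X_0}$, then $\lambda_X'(z_k(X))\to0$ for all $X$ near $X_0$.
\end{lemma}

\begin{proof}
We only know that $p_x\in L^2$, which is not enough for a Harnack inequality. We first remove $p_x$ by changing the variable $z$.

(1) On a small disc $\Delta$ around $c$, of radius less than $\varepsilon_0(c)$, write $\lambda_{X_0}=\omega_*+\phi_0^{\mu+1}$, where $\phi_0$ is univalent near $\overline\Delta$ and $\phi_0(c)=0$. For $a\in\mathbb C^\mu$ put
\[
q_a(\zeta)=\omega_*+\zeta^{\mu+1}+\sum_{j=0}^{\mu-1}a_j\zeta^j .
\]
Consider the map $(a,\phi)\mapsto q_a\circ\phi$, with $\phi$ in the disc algebra of $\overline\Delta$. Its differential at $(0,\phi_0)$ is $(\dot a,\dot\phi)\mapsto\sum\dot a_j\phi_0^j+(\mu+1)\phi_0^\mu\dot\phi$, which is an isomorphism onto that algebra. By the inverse function theorem, $\lambda_X=q_{a(X)}\circ\phi_X$ near $X_0$, where $a$ and $\phi$ are continuous and of class $H^1$.

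Fix a small $\delta>0$. For $X$ near $X_0$, the inverse $Y=\phi_X^{-1}$ is defined near $\{|\zeta|\le2\delta\}$, and all the zeros of $q'$ lie in $\{|\zeta|<\delta\}$. Here $q=q_{a(X)}$, and primes denote derivatives in $\zeta$. Equation \eqref{laxeq} becomes
\begin{equation}\label{nf}
q_t+Yq_x+Bq'=0,\qquad B=(\phi_t+z\phi_x+p_x\phi_z)\circ Y .
\end{equation}
The function $B$ is holomorphic in $\zeta$. Solving \eqref{nf} for $B$ on $|\zeta|=2\delta$ and using Cauchy's formula, we get $|B|+|B'|\le C|\nabla a|$ for $|\zeta|\le\delta$.

(2) Taking the remainder of \eqref{nf} modulo $q'$ gives $a_t+A(X)a_x=0$. The matrix $A(X)$ represents multiplication by $Y$ on the polynomials of degree less than $\mu$, modulo $q'$. It is continuous in $X$, and $A(X_0)$ is triangular with all diagonal entries equal to $c$. By (E1), $\nabla a\in L^4$ near $X_0$.

(3) For large $k$ and $X$ in a fixed small disc around $X_0$, we have $q\ne\omega_k$ on $|\zeta|=\delta$. By connectedness, $z_k=Y(\zeta_k)$ on that disc, where $\zeta_k(X)$ is a continuous simple root of $q=\omega_k$ with $|\zeta_k|<\delta$. It is locally a holomorphic function of $a(X)$.

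Let $L_k=\partial_t+z_k\partial_x$. By \eqref{nf}, $L_k\zeta_k=B(\zeta_k)$. So, by (E1), the $\zeta_k$ are bounded in $W^{1,4}$ on a smaller disc. The functions $W_k=q'(\zeta_k)$ are uniformly bounded and do not vanish. Differentiating \eqref{nf} in $\zeta$, and using $q_x(\zeta_k)=-W_k\partial_x\zeta_k$, we obtain
\[
L_k\log W_k=Y'(\zeta_k)\,\partial_x\zeta_k-B'(\zeta_k).
\]
The right-hand side is bounded in $L^4$. By (E2), $\log W_k=\psi_k+H_k$, where the $\psi_k$ are uniformly bounded and $L_kH_k=0$.

Write $z_k=b_1+ib_2$. Eliminating $\im H_k$, we see that $h=\re H_k$ is a weak solution of
\[
\partial_t\Big(\frac{h_t+b_1h_x}{b_2}\Big)+\partial_x\Big(\frac{b_1h_t+|z_k|^2h_x}{b_2}\Big)=0 .
\]
These equations are elliptic, uniformly in $k$. The functions $\re H_k$ are uniformly bounded above and tend to $-\infty$ at $X_0$. By Harnack's inequality \citep[Theorem 8.20]{GiTr}, they tend to $-\infty$ on a neighborhood of $X_0$. There $W_k\to0$, which is the claim.
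\end{proof}

We can now state the maximum principle.

\begin{theorem}\label{MP}
Every $N$-stream flow in $\Omega$ has a representative for which $X\mapsto f_X$ is weakly continuous, $p$ is continuous and $V$ is locally bounded. For every open set $D\Subset\Omega$,
\[
\sup_DR\le\sup_{\partial D}R .
\]
\end{theorem}

\begin{proof}
Fix $\theta\in\,]0,\pi[$. Let $s(X)$ be the infimum of the $s>0$ such that $Z_X$ continues from infinity along the ray $\{\tau e^{i\theta}:\tau\ge s\}$.

If $s>s(X)$, the continuation up to $se^{i\theta}$ also exists at all points near $X$, and it depends continuously on the point. For large $\tau$ this follows from Lemma \ref{alg}(b) and Lemma \ref{bdd}. On the remaining compact part of the ray it follows from the implicit function theorem. So $s(\cdot)$ is upper semicontinuous. If $s(X)>0$, the continuation has a limit in $\HH$ at $s(X)e^{i\theta}$, because $\lambda_X$ is rational. This limit is a critical point, since otherwise we could continue further.

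Let $s_*$ be the maximum of $s(\cdot)$ on $\overline D$, and suppose that $s_*>\sup_{\partial D}R$. Since $s\le R$, the maximum points form a nonempty compact subset of $D$. Near any of them we apply Lemma \ref{hur}, with $\omega_k=(s_*+1/k)e^{i\theta}$ and $z_k(X)=Z_X(\omega_k)$. It gives $Z_X'(\omega_k)\to\infty$, and hence $s(X)=s_*$, on a whole neighborhood. The set of maximum points is then compact and open in $\R^2$, which is impossible.

Thus, for $X\in D$, the germ $Z_X$ continues along every ray of $\HH$ down to the radius $\sup_{\partial D}R$. The same holds in the lower half-plane by symmetry, and along the real rays because no critical value is real. These continuations define a holomorphic function on $\{|\omega|>\sup_{\partial D}R\}$. The inequality follows.

Finally, take for $D$ a rectangle whose sides lie on good lines. By Lemma \ref{alg}(a), $R$ is bounded on $\partial D$, and so $V$ is bounded in $D$. Vague continuity is then weak continuity, and $p$ is continuous.
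\end{proof}

\begin{remark}\label{nomax}
The speeds cannot be removed from the statement. Consider two streams $f=\rho_1\delta_{v_1}+\rho_2\delta_{v_2}$, which solve $\partial_t\rho_j+\partial_x(\rho_jv_j)=0$ and $\partial_tv_j+v_j\partial_xv_j=p_x$. At $t=0$ prescribe $\rho_1=\rho_2=(1-x^2)/2$ and $v_1=-v_2=2$. The Cauchy--Kovalevskaya theorem gives an analytic flow near the origin. At $t=0$ we have $p_t=0$ and $p_{tt}=(4p-p^2/2)_{xx}$. So the origin is a critical point of $p$ with Hessian $\operatorname{diag}(-6,-2)$, hence a strict local maximum.
\end{remark}

\begin{theorem}\label{reg}
Assume (H1)--(H4), and let $m$ be the equilibrium density. For each $d>0$ there is a constant $C$, depending only on $\Lambda$ and $d$, such that
\[
m\le C\quad\text{a.e.\ in }\OO_d .
\]
If moreover there are finitely many types, then for every equilibrium:
\begin{itemize}
\item[(i)] \eqref{main} holds in each alley, and $V\le C$ in $\OO_d$;
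\item[(ii)] $m$ is continuous in $\OO$, with a modulus of continuity on $\OO_d$ that depends only on $\Lambda$, $d$ and $N=2^n\,\#\mathcal T$.
\end{itemize}
\end{theorem}

\begin{proof}
Let first $\mathcal T$ be finite. Continuity and \eqref{main} follow from Lemma \ref{kin}, Theorem \ref{MP} and Lemma \ref{alg}(a).

By \eqref{apriori} and \eqref{laxeq}, the norm of $G(\cdot,i)$ in $W^{1,4/3}(Q^2)$ is at most $C(\Lambda,d)$. Use Fubini's theorem and the weak $L^1$ bound for $h_1$ and $h_2$ to choose a rectangle $D$, with $Q^1\subset D\subset Q^2$, such that:
\begin{itemize}
\item its sides lie on good lines along which \eqref{speed} bounds $V$ almost everywhere;
\item on each side, $h_1\le C$ or $h_2\le C$;
\item on each side, the $W^{1,1}$ norm of $G(\cdot,i)$ is at most $C$.
\end{itemize}
By \eqref{speed}, \eqref{pV} and continuity, $V+2\sqrt p\le C(\Lambda,d)$ on $\partial D$. Then \eqref{main} bounds $m$ and $V$ in $Q^1$. The center of $Q^1$ was an arbitrary point of $\OO_d$.

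With these bounds, \eqref{cacc} gives $\EE(\chi)\le C\int|\nabla\chi|^2$ for cutoffs supported in $Q^1$. A logarithmic cutoff equal to $1$ on the concentric square of small side $r$ thus has $\EE(\chi)\le C/\log(1/r)$. Lemma \ref{cont} gives a modulus of continuity for $f$. It yields one for $p$, because the supports are uniformly bounded.

For general $\mathcal T$, replace each type by one of finitely many, so that the final costs change by at most $1/k$. Let $m_k$ be the equilibrium density of the new game. Plans of either game can be turned into plans of the other, by projection or by disintegration, without changing the trajectories. This changes the potential by at most $\Lambda/k$. So $m_k$ is the density of a plan of the original game whose potential exceeds the minimum by at most $2\Lambda/k$. By \eqref{vi}, $m_k\to m$ in $L^2$. The bound on $m_k$ does not depend on $k$, so it holds for $m$.
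\end{proof}

\section{The optimization problem}

In \citet{BFMP}, a controller chooses the coefficients of the affine congestion cost, so as to bring the equilibrium close to a target in the uniform norm. An optimal choice is obtained when the controller can count on the most favorable equilibrium, and the case of the least favorable one is left open. For the local density, even posing this problem requires the bounds of Theorem \ref{reg}.

Let $\mathcal K$ be a nonempty set of pairs $(\alpha,\beta)$ that satisfy (H4) with the same $\Lambda$. We assume that $\mathcal K$ is closed for the convergence of the $\alpha_e$ and the weak star convergence of the $\beta_e$; it is then compact. The tolls $\beta_e$ may switch any number of times. Let $\mathcal D\subset\OO$ be a compact monitored region and $\overline m\in C(\mathcal D)$ a target.

\begin{theorem}\label{opt}
Assume (H1)--(H3), with finitely many types. The map $(\alpha,\beta)\mapsto m_{\alpha,\beta}$ is continuous from $\mathcal K$ to $C(\mathcal D)$. Hence some pair in $\mathcal K$ minimizes $\max_{\mathcal D}|m_{\alpha,\beta}-\overline m|$. This pair is optimal both in the best and in the worst case over the equilibria.
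\end{theorem}

\begin{proof}
Let $(\alpha^k,\beta^k)\to(\alpha,\beta)$, with densities $m_k$ and $m$. By Theorem \ref{reg} and the Arzel\`a--Ascoli theorem, every subsequence of $m_k$ has a further subsequence that converges locally uniformly in $\OO$. Being bounded in $L^2$, it also converges in $L^1(\OO)$. Adding the first inequality of \eqref{vi} for the two games gives
\[
\int_\OO\alpha(m_k-m)^2\le\int_\OO\big((\alpha-\alpha^k)m_k+\beta-\beta^k\big)(m_k-m).
\]
The right-hand side tends to $0$, so the limit is $m$. This proves continuity. The last assertion holds because all the equilibria of a game have the same density.
\end{proof}

\section{Conclusions}

We have shown that rational tourists who share an alley, under an affine local congestion cost, cannot produce an unbounded crowd in its interior, however many itineraries they follow. For finitely many types there is also a practical reading of \eqref{main}. The density in a stretch of an alley during a period is bounded by measurements of density and speed at the two ends of the stretch, together with one snapshot at the beginning of the period and one at its end.

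Three questions are not answered here. Our estimates degenerate at the vertices, and we do not know whether the density stays bounded there at intermediate times. Equation \eqref{laxeq} uses that the congestion cost is affine, so other costs need a different idea. Finally, the modulus of continuity depends on $N$, and we do not know whether the density is continuous when there are infinitely many types.

\begin{thebibliography}{99}\small

\bibitem[Achdou et~al.(2017)]{ABC} Achdou Y, Bardi M, Cirant M (2017) Mean field games models of segregation. Math Models Methods Appl Sci 27:75--113

\bibitem[Achdou et~al.(2024)]{AMMT} Achdou Y, Mannucci P, Marchi C, Tchou N (2024) Deterministic mean field games on networks: a Lagrangian approach. SIAM J Math Anal 56

\bibitem[Ambrosio and Figalli(2009)]{AF} Ambrosio L, Figalli A (2009) Geodesics in the space of measure-preserving maps and plans. Arch Ration Mech Anal 194:421--462

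\bibitem[Bagagiolo and Pesenti(2017)]{BP} Bagagiolo F, Pesenti R (2017) Non-memoryless pedestrian flow in a crowded environment with target sets. In: Advances in Dynamic and Mean Field Games, Springer, pp 3--25

\bibitem[Bagagiolo et~al.(2018)]{BFMP} Bagagiolo F, Faggian S, Maggistro R, Pesenti R (2018) Optimal control of the mean field equilibrium for a pedestrian tourists' flow model. arXiv:1808.00537

\bibitem[Benamou et~al.(2017)]{BCS} Benamou JD, Carlier G, Santambrogio F (2017) Variational mean field games. In: Active Particles, vol 1, Birkh\"auser, pp 141--171

\bibitem[Benney(1973)]{Ben} Benney DJ (1973) Some properties of long nonlinear waves. Stud Appl Math 52:45--50

\bibitem[Bialy(2009)]{Bia} Bialy M (2009) On periodic solutions for a reduction of Benney chain. Nonlinear Differ Equ Appl 16:731--743

\bibitem[Bialy and Mironov(2017)]{BM} Bialy M, Mironov AE (2017) In search of periodic solutions for a reduction of the Benney chain. arXiv:1706.05175

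\bibitem[Bonnemain et~al.(2021)]{BGU} Bonnemain T, Gobron T, Ullmo D (2021) Lax connection and conserved quantities of quadratic mean field games. J Math Phys 62

\bibitem[Brenier(1999)]{Bre} Brenier Y (1999) Minimal geodesics on groups of volume-preserving maps and generalized solutions of the Euler equations. Comm Pure Appl Math 52:411--452

\bibitem[Cardaliaguet(2015)]{Car} Cardaliaguet P (2015) Weak solutions for first order mean field games with local coupling. In: Analysis and Geometry in Control Theory and its Applications, Springer, pp 111--158

\bibitem[Cardaliaguet et~al.(2016)]{CMS} Cardaliaguet P, M\'esz\'aros AR, Santambrogio F (2016) First order mean field games with density constraints: pressure equals price. SIAM J Control Optim 54:2672--2709

\bibitem[Cardaliaguet et~al.(2023)]{CMP} Cardaliaguet P, Munoz S, Porretta A (2023) Free boundary regularity and support propagation in mean field games and optimal transport. arXiv:2308.00314

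\bibitem[Duren(1983)]{Dur} Duren PL (1983) Univalent Functions. Springer

\bibitem[Federer(1969)]{Fed} Federer H (1969) Geometric Measure Theory. Springer

\bibitem[Gibbons and Tsarev(1999)]{GT} Gibbons J, Tsarev SP (1999) Conformal maps and reductions of the Benney equations. Phys Lett A 258:263--271

\bibitem[Gilbarg and Trudinger(1983)]{GiTr} Gilbarg D, Trudinger NS (1983) Elliptic Partial Differential Equations of Second Order, 2nd edn. Springer

\bibitem[Huang et~al.(2006)]{HMC} Huang M, Malham\'e RP, Caines PE (2006) Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. Commun Inf Syst 6:221--252

\bibitem[Kato(1976)]{Kato} Kato T (1976) Perturbation Theory for Linear Operators, 2nd edn. Springer

\bibitem[Kechris(1995)]{Kec} Kechris AS (1995) Classical Descriptive Set Theory. Springer

\bibitem[Lachapelle and Wolfram(2011)]{LW} Lachapelle A, Wolfram MT (2011) On a mean field game approach modeling congestion and aversion in pedestrian crowds. Transport Res B-Meth 45:1572--1589

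\bibitem[Lasry and Lions(2007)]{LL} Lasry JM, Lions PL (2007) Mean field games. Jpn J Math 2:229--260

\bibitem[Lavenant and Santambrogio(2017)]{LS} Lavenant H, Santambrogio F (2017) Optimal density evolution with congestion: $L^\infty$ bounds via flow interchange techniques and applications to variational mean field games. arXiv:1705.05658

\bibitem[Munoz(2026)]{Mun} Munoz S (2026) Optimal regularity at the free boundary in one-dimensional first-order mean field games. arXiv:2605.06871

\bibitem[Porretta(2022)]{Por} Porretta A (2022) Regularizing effects of the entropy functional in optimal transport and planning problems. arXiv:2203.04856

\bibitem[Santambrogio(2018)]{San} Santambrogio F (2018) Regularity via duality in calculus of variations and degenerate elliptic PDEs. J Math Anal Appl 457:1649--1674

\bibitem[Santambrogio and Shim(2020)]{SS} Santambrogio F, Shim W (2020) A Cucker--Smale inspired deterministic mean field game with velocity interactions. arXiv:2009.07519

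\bibitem[Zakharov(1980)]{Zak} Zakharov VE (1980) Benney equations and quasiclassical approximation in the method of the inverse problem. Funct Anal Appl 14:89--98

\end{thebibliography}

\appendix

\section{Appendix: on the existence of the equilibrium}

In this appendix we prove Theorem \ref{ex}.

\smallskip
(1) \emph{Bridges.} Let $x_1,x_2$ lie in the same closed edge, and let $\tau=t_2-t_1>0$. Let $\bar\gamma$ be the affine path from $(t_1,x_1)$ to $(t_2,x_2)$, and put $b(t)=\min\{t-t_1,t_2-t\}^{2/3}$. The \emph{bridge} between the two points is the random path $\bar\gamma+sb$, with $s$ uniform in $[0,\Lambda^{-2}]$, folded into the edge by reflections at its ends. On a circle we lift to $\R$ and project instead.

At each time the bridge has mass at most $1$ and density at most $2\Lambda^2/b(t)$. So the square of the $L^2$ norm of its density is at most $C\tau^{1/3}$. Its kinetic cost exceeds that of $\bar\gamma$ by at most $C\tau^{1/3}$.

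\smallskip
(2) \emph{Minimizers.} Give each agent the bridge from $(t_0,x_0)$ to $(T,x_0)$. By Minkowski's inequality this plan has $\PP\le C$. The sublevel sets of $\PP$ are tight. The final label is lower semicontinuous in $\gamma$, so by (H2) the final cost is lower semicontinuous on strategies. Along a narrowly convergent sequence with bounded potential, the densities converge weakly in $L^2$. Hence $\PP$ has a minimizer, and its density satisfies $\|m\|_{L^2}\le C$.

For plans $\eta,\eta'$ of finite potential and any Borel representative of $m$,
\[
\PP(\eta')-\PP(\eta)=\int J_m\,d(\eta'-\eta)+\frac12\int_\OO\alpha(m'-m)^2 .
\]
Applying this to convex combinations, we see that $\eta$ is a minimizer if and only if the first term on the right is nonnegative for all $\eta'$. This gives \eqref{vi} for minimizers, and the uniqueness of their density. An equilibrium has $\int J_m\,d\eta\le\int J_m\,d\eta'<\infty$ for all such $\eta'$, so it is a minimizer. The mean of $J_m$ over the bridge from $(t_0,x_0)$ to $(T,x_0)$ is at most $C$, which gives the constant $A$.

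\smallskip
(3) \emph{Proof of \eqref{cacc}.} Let $\eta$ be a minimizer, and let $\eta_h$ be its image under $\gamma\mapsto\gamma+h\chi(t,\gamma)$. By (H3), $\eta_h$ is a plan for small $h$. Final costs and the terms in $\beta$ do not change. Its density satisfies $m_h(t,x+h\chi)(1+h\chi_x)=m(t,x)$. Therefore
\[
\PP(\eta_h)+\PP(\eta_{-h})-2\PP(\eta)=h^2\iint(\chi_t+\dot\gamma\chi_x)^2dt\,d\eta+h^2\int\frac{\alpha m^2\chi_x^2}{1-h^2\chi_x^2}.
\]
By \eqref{vi}, this is at least $\frac\alpha2(\|m_h-m\|_2^2+\|m_{-h}-m\|_2^2)$. Since $(m_h-m)/h\to-(\chi m)_x$ in the sense of distributions, \eqref{cacc} follows. We now choose the representative of $m$ that is continuous in $x$ for a.e.\ $t$. On compact rectangles of $\OO$, the function $\sup_xm$ is square integrable in $t$.

\smallskip
(4) \emph{Spreading a strategy.} Take a strategy of finite cost and $\varepsilon>0$. We construct a random strategy with the same entry datum and with density in $L^2$, whose mean cost is larger by at most $\varepsilon$.

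First, replace by waiting every excursion into an open edge that begins and ends at the same vertex. This does not change the labels and does not increase the cost. Finitely many maximal intervals $]t_1,t_2[$ spent in open edges remain.

On each of them, use bridges with the same endpoints as $\gamma$ on $[t_1,t_1+\tau]$ and on $[t_2-\tau,t_2]$. By (1), this adds at most $C\tau^{1/6}$ to the mean cost; by (H2), additional visits can only help. On the middle interval use $\gamma+sb$, where $b$ is the function of (1) for that interval and $s$ is uniform in $[0,s_1]$. This has a density in $L^2$. As $s_1\to0$, its mean cost tends to the cost of $\gamma$ on that interval, by (3) and dominated convergence. It remains to choose first $\tau$ and then $s_1$ small.

\smallskip
(5) \emph{Minimizers are equilibria.} For $k\in\mathbb N$, consider the pairs formed by a strategy and a random strategy with the same entry datum, strictly smaller mean cost, and density of $L^2$ norm at most $k$. They form a Borel set. By (4), the projections of these sets cover the nonoptimal strategies of finite cost.

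Suppose that one projection has positive measure for a minimizer $\eta$. The Jankov--von Neumann theorem \citep[Theorem 18.1]{Kec} selects an improvement measurably on it. Substituting the improvements gives a plan $\eta'$ with density in $L^2$ and $\int J_m\,d\eta'<\int J_m\,d\eta$. This contradicts \eqref{vi}. \qed

\section{Appendix: on the critical values}

In this appendix we prove Lemma \ref{cage}. Constants depend only on $K$. Fix concentric discs with $K\subset B_0\Subset B_1\Subset B_2\Subset\HH$, and let $\mathcal H$ be the Hilbert space of square integrable holomorphic functions on $B_2$.

\smallskip
(1) \emph{An energy estimate.} Put $F=(\lambda-i)/(\lambda+i)$ and $F^0(z)=(z-i)/(z+i)$. Then $F$ solves \eqref{laxeq} and has the same critical points as $\lambda$. Moreover $|F|<1$ and $|F_z|\le1/\im z$ in $\HH$, and $|F-F^0|\le C\min\{1,\hat p\}$ in $B_2$. For $z\in B_2$,
\[
(\partial_t+z\partial_x)\big[\chi(F-F^0)\big]=-\chi p_xF_z+(\chi_t+z\chi_x)(F-F^0).
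\]
By Plancherel's theorem, $F\in H^1_{loc}(\Omega;\mathcal H)$ and
\begin{equation}\label{en}
\int\chi^2\|\nabla F\|_{\mathcal H}^2\,dX\le C\,\EE(\chi).
\end{equation}

(2) \emph{Localization.} Consider the holomorphic functions $\lambda$ on $\HH$ that satisfy $\im\lambda\ge\im z$ and have a $K$-critical value. By Montel's theorem, the corresponding $F$ form a compact subset of $\mathcal H$, and none of them is constant. We can therefore cover this set by finitely many balls $U\subset\mathcal H$, centered in it, with the following property. For each ball there are $\delta>0$ and a disc $\Delta$, with $B_0\subset\Delta\Subset B_1$, such that all $F$ in the doubled ball $2U$ satisfy $|F|\le1-\delta$ on $B_1$ and $|F'|\ge\delta$ on $\partial\Delta$.

It is enough to treat one ball. On $2U$, the number of critical points in $\Delta$ is constant and positive, and $\lambda=i(1+F)/(1-F)$ on $B_1$ depends smoothly on $F$, with bounded differential. If $F_X\in2U$, then $G'=-1$ somewhere in $\Delta$, and so $\hat p\ge1/C$. Let $\vartheta:\mathcal H\to[0,1]$ be a smooth radial function, equal to $1$ on $U$ and supported in $2U$. Put $\Theta(X)=\chi(X)^2\vartheta(F_X)$.

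\smallskip
(3) \emph{Counting the critical values.} At a critical point $c$ of $\lambda_X$, \eqref{laxeq} reads $\lambda_t=-c\lambda_x$. The Jacobian of $\lambda(\cdot,c)$ with respect to $X$ is therefore
\[
\mathcal J(X,c)=\im(\overline{\lambda_t}\,\lambda_x)=(\im c)\,|\lambda_x|^2\ge0,
\]
and it vanishes only if $\nabla\lambda(X,c)=0$. Define a nonnegative, compactly supported measure $\nu$ on $\mathbb C$ by
\[
\int\varphi\,d\nu=\int\Theta(X)\sum_c\varphi(\lambda_X(c))\,\mathcal J(X,c)\,dX ,
\]
where the sum is over the critical points in $\Delta$, with multiplicity. We claim that, for smooth $\varphi$ and either real partial derivative $\partial$,
\begin{equation}\label{bv}
\Big|\int\partial\varphi\,d\nu\Big|\le\|\varphi\|_\infty\int|\nabla\Theta|\sum_c|\nabla\lambda(X,c)|\,dX\le C\,\EE(\chi)\,\|\varphi\|_\infty .
\end{equation}
The second inequality follows from \eqref{en}, because $\hat p\ge1/C$ where $F_X\in2U$.

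The first inequality does not use \eqref{laxeq}, provided that $\mathcal J$ is read as $\im(\overline{\lambda_t}\lambda_x)$. Both of its sides are continuous under convergence of $F$ in $H^1$, since the integrands are continuous in $(F,\nabla F)$ and have quadratic growth. So we may mollify $F$ in $X$. By Sard's theorem, after subtracting $\epsilon z$ with $\epsilon$ small, we may also assume that $0$ is a regular value of $F_z$.

Then $\Sigma=\{(X,z):F_X\in2U,\ z\in\Delta,\ F_z=0\}$ is a smooth oriented surface. Since $F_z$ is holomorphic in $z$, the projection of $\Sigma$ to the $X$-plane preserves the orientation wherever it is regular. On $\Sigma$ we have $d\lambda=\lambda_t\,dt+\lambda_x\,dx$. The claim is now Stokes' theorem on $\Sigma$ for the compactly supported forms $\Theta\,\varphi(\lambda)\,d\re\lambda$ and $\Theta\,\varphi(\lambda)\,d\im\lambda$.

\smallskip
(4) \emph{The set $E$.} Let $c$ be a critical point of a nonconstant $\lambda$. Let $\tilde\lambda\to\lambda$ uniformly near $c$, and let $\tilde c\to c$ with $\tilde\lambda'(\tilde c)=0$. Then
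\begin{equation}\label{diff}
\tilde\lambda(\tilde c)-\lambda(c)=(\tilde\lambda-\lambda)(c)+o(\|\tilde\lambda-\lambda\|_\infty);
\end{equation}
compare \citet[Theorem 2.1]{BM}. Indeed $\lambda(\tilde c)-\lambda(c)=O(|\tilde c-c|\,|\lambda'(\tilde c)|)$, and $\lambda'(\tilde c)=(\lambda-\tilde\lambda)'(\tilde c)$.

Enumerate the critical points in $\Delta$ measurably as $c_j(X)$. Almost everywhere, the $c_j$ are approximately continuous and $F$ is approximately differentiable. By \eqref{diff}, $r_j(X)=\lambda_X(c_j(X))$ is approximately differentiable almost everywhere, with Jacobian $\mathcal J(X,c_j)$. By the area formula \citep[3.1.8 and 3.2.5]{Fed}, after removing a null set of points $X$, the measure $\nu$ has the density
\[
\mathfrak n(\omega)=\sum_j\ \sum_{X:\,r_j(X)=\omega}\Theta(X).
\]
By \eqref{bv}, $\mathfrak n$ is a compactly supported function of total variation at most $C\EE(\chi)$.

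Let $E$ consist of the abscissae of the vertical lines, and of the ordinates of the horizontal lines, that meet $\{\mathfrak n\ge1\}$ in a set of positive length. On each such line $\mathfrak n$ has variation at least $2$. Hence $|E|\le C\EE(\chi)$. The set $\{\mathfrak n\ge1\}\setminus(E+iE)$ is Lebesgue null, so it is $\nu$-null. Taking the union of the sets $E$ over the balls $U$, we conclude that, for a.e.\ $X\in\{\chi=1\}$, every $K$-critical value $\lambda_X(c)$ satisfies
\begin{equation}\label{alt}
\lambda_X(c)\in E+iE\qquad\text{or}\qquad\nabla\lambda(X,c)=0 .
\end{equation}

(5) \emph{Lines.} On almost every line of a given direction, $\lambda$ is locally absolutely continuous and \eqref{alt} holds at almost every point. Locally along such a line, enumerate continuously the critical points near $K$. Reparametrize the line so that $\lambda$ is Lipschitz. By \eqref{diff}, each critical value then has bounded Dini derivatives everywhere, so it is Lipschitz too.

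In the original parameter, each critical value is therefore absolutely continuous, and its derivative is almost everywhere that of $\lambda(\cdot,c)$. A real absolutely continuous function maps null sets, and the set where its derivative vanishes, to null sets. Together with \eqref{alt}, this proves the lemma. \qed

\end{document}
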